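# A Short Proof of the Regret Bounds for Bayesian Module Selection in Pilot Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note addresses the main theorem of *Module Design for Pilots Training with Full Flight Simulator*, which gives two regret bounds for the Bayesian Combinatorial Upper Confidence Bound (BCUCB) algorithm. We charge each round to its least observed module and read both bounds from a single sum of inverse square roots. The proof uses no cascade of events, no ordering of gaps and no tuned threshold. For sessions of $m$ modules, it lowers the leading constants from $2136m$ to $48$ and from $93\sqrt m$ to $10$. We treat the algorithm that the original proof analyzes. Its confidence radius differs from the one in the printed pseudocode, for which we show that the bounds are false.

**Key words:** module design, combinatorial multi-armed bandit, Bayesian regret

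## 1. Background

An airline has $M$ simulator modules and can test each pilot on only $m$ of them. To expose weaknesses, it seeks the session with the smallest expected minimum score. Scores are correlated, and their means must be learned. Anonymous (n.d.), called the *source paper* below, proposes BCUCB for this task. Its Theorem 1 bounds the $\alpha$-approximation regret over $T$ rounds by each of

$$\sigma^2 m\sum_{i\in E_B}\frac{2136}{\Delta_{i,\min}}\ln T+\Big(\frac{\pi^2}{6}+1\Big)\alpha y_{\max}M, \tag{1}$$

$$93\sigma\sqrt{MmT\ln T}+\Big(\frac{\pi^2}{6}+1\Big)\alpha y_{\max}M. \tag{2}$$

The notation is recalled in Sections 3 and 4.

The original proof first bounds the loss in a round by twice the *largest* confidence radius in the session. It then replaces this maximum by a sum, and its long counting argument serves to control that sum. We keep the maximum, so that only one module matters in each round.

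Table 1 illustrates the idea with three modules, after initial sessions $\{A,B\}$ and $\{A,C\}$. Each round is charged to a least observed module in its session.

**Table 1** Charging rounds to modules

| Session | Previous observations of $A,B,C$ | Module charged | Its count |
|---|---|---|---|
| $\{A,B\}$ | 2, 1, 1 | $B$ | 1 |
| $\{B,C\}$ | 3, 2, 1 | $C$ | 1 |
| $\{A,B\}$ | 3, 3, 2 | $B$ | 3 |
| $\{A,C\}$ | 4, 4, 2 | $C$ | 2 |

At its $k$th charge, a module has been observed at least $k$ times. If the confidence intervals hold, that round costs at most $L/\sqrt k$, where $L=2\sigma\sqrt{6\ln T}$. A module charged $k_i$ times therefore costs at most $2L\sqrt{k_i}$. Bound (1) follows by looking at its last charge, and bound (2) follows from $\sum_i k_i\le T$.

Section 2 discusses earlier proofs, Section 3 defines the objective, and Section 4 states the algorithm and the theorem. The complete proof is in Appendix EC.1. Appendices EC.2 and EC.3 concern the scope of the statement and are not needed for that proof.

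## 2. Related works

We discuss two lines of work, one for the counting argument and one for the confidence intervals.

**Combinatorial MAB** The source paper's proof is the only earlier one we know for BCUCB. It follows Chen et al. (2016a), where the constants 2136 and 93 also appear, and rests on the infinite cascade of events of Kveton et al. (2015). Wang and Chen (2017) replace that cascade by a shorter argument, reverse amortization, which sums confidence radii up to a gap-dependent sampling threshold.

The closest work is that of Chen et al. (2013, 2016b), who treat rewards that are smooth in the maximum norm. The idea of assigning a bad round to one arm is theirs, and their bounds already avoid a factor for the size of the super arm. Their distribution-dependent analysis orders the bad super arms containing each arm, attaches a sampling threshold to each gap, and bounds the resulting sum by an integral. Their distribution-independent bound takes a further argument. These results concern bounded outcomes and empirical means, so they do not apply directly to BCUCB.

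Our count combines their one-arm assignment with the familiar summation of radii. The simplification is that one estimate then gives both bounds, with no ordering, sampling thresholds, amortization, or division into small and large gaps.

**Bayesian confidence bounds** Applying a Gaussian tail bound conditionally on the history is standard (Srinivas et al. 2010, Russo and Van Roy 2014). Atsidakou et al. (2023) bound regret in terms of the realized gaps and average the confidence failures over the prior, as we do. Our two lemmas have counterparts in the source paper and are proved afresh. A scalar induction replaces its matrix inversion, and one chain of inequalities replaces its comparison lemmas.

## 3. Problem formulation

Let $\mathcal X=\{1,\dots,M\}$ with $M\ge2$. A session, or super arm, is a subset $S\subseteq\mathcal X$ of size $m\ge1$. Let $\xi\sim\mathcal N(0,\Lambda)$, and put $\sigma(i)^2=\Lambda(i,i)$ and $\sigma=\max_i\sigma(i)$. For a mean vector $v\in\mathbb R^M$, define

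$$R_v(S)=\mathbb E_\xi\Big[\min_{i\in S}\{v(i)+\xi(i)\}\Big],\qquad R_v^*=\min_S R_v(S).$$

As in the source paper, an approximation oracle $O$ is given. We write its guarantee as

$$R_v(O(v))\le g(R_v^*), \tag{3}$$

where $g$ is any nondecreasing function. This covers both conventions of the source paper.

- **Score ratio.** Its Section 4.3 and appendix use $g(r)=\alpha r$.
- **Utility ratio.** Its Section 5 seeks an $\alpha$ fraction of the best utility $y_{\max}-R_v(S)$. This is (3) with $g(r)=\max\{r,\ \alpha r+(1-\alpha)y_{\max}\}$, whenever the best utility is nonnegative.

Our proof applies to either. For $\alpha<1$, however, the second is the meaningful one, since no session satisfies $R_v(S)\le\alpha R_v^*$ when $R_v^*>0$.

## 4. The Combinatorial MAB Algorithm and Its Regret

### 4.1. Model Formulation

The true mean vector is drawn from the known prior $\theta\sim\mathcal N(\mu_0,\Sigma_0)$. In round $t$, the algorithm chooses $S_t$ and observes $\theta(i)+\xi_t(i)$ for $i\in S_t$. The $\xi_t$ are independent copies of $\xi$, independent of $\theta$. Both $\Lambda$ and $\Sigma_0$ are arbitrary known covariance matrices.

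Let $\mathcal H_t$ be the history through round $t$, including the oracle's independent random seed if it has one. Write $\mu_t(i)$ and $\sigma_t(i)^2$ for the mean and variance of $\theta(i)$ given $\mathcal H_t$. Write $T_t(i)$ for the number of observations of module $i$ through round $t$.

### 4.2. The BCUCB Algorithm

**Algorithm 1** BCUCB

1. In the first $N_0\le M$ rounds, play fixed sessions that together contain every module.
2. In each round $t>N_0$, compute
$$c_t(i)=\sigma(i)\sqrt{\frac{6\ln t}{T_{t-1}(i)}},\qquad \tilde\mu_t=\mu_{t-1}-c_t. \tag{4}$$
Play $S_t=O(\tilde\mu_t)$.
3. After every round, update the posterior and the counts.

The radius (4) is the one used in the source paper's proof, in its equations (EC.5) and (EC.6). Its pseudocode instead has the posterior deviation $\sigma_{t-1}(i)$ in place of $\sigma(i)$. That version in effect divides by $\sqrt{T_{t-1}(i)}$ twice, and Proposition 1 shows that it explores too little.

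### 4.3. Regret bounds

Define

$$\Delta_S=\max\{R_\theta(S)-g(R_\theta^*),0\},\qquad D=\max_S\Delta_S,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta_{S_t}.$$

This sum is the quantity whose expectation the source paper estimates, and it dominates the signed regret $\sum_t[R_\theta(S_t)-g(R_\theta^*)]$. A session is *bad* if $\Delta_S>0$. Let $E_B$ be the set of modules that lie in a bad session. For $i\in E_B$, let $\Delta_{i,\min}$ be the smallest gap of a bad session containing $i$.

The source paper treats scores as bounded by $y_{\max}$ and uses $D\le\alpha y_{\max}$ in its equations (EC.2) and (EC.4). A Gaussian prior generally does not allow such a bound to hold surely, so we require it only in mean square.

**THEOREM 1.** *Suppose that the oracle satisfies (3) and that $\sqrt{\mathbb E[D^2]}\le\alpha y_{\max}$. There is a random variable $W\ge0$, the same for all horizons, with*

$$\mathbb E[W]\le\Big(\frac{\pi^2}{6}+1\Big)\alpha y_{\max}M,$$

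*such that Algorithm 1 almost surely satisfies the following for every $T\ge1$.*

1. ***Distribution-dependent bound:***
$$\mathrm{Reg}(T)\le\sigma^2\sum_{i\in E_B}\frac{48}{\Delta_{i,\min}}\ln T+W.$$

2. ***Distribution-independent bound:***
$$\mathrm{Reg}(T)\le10\sigma\sqrt{MT\ln T}+W.$$

Taking expectations gives (1) and (2), since $48\le2136m$ and $10\le93\sqrt m$. The expectation includes the draw of $\theta$, as does the probability in the source paper's concentration lemma. In particular, the gap term in (1) is averaged over the prior. The same proof also gives bounds for individual mean vectors.

**COROLLARY 1.** *Assume (3). There is a set $\Theta$ of prior probability at least $1-3/(\pi^2N_0^2)$ with the following property. For every $\theta\in\Theta$ with $D\le\alpha y_{\max}$ and every $T$, the regret $\mathbb E[\mathrm{Reg}(T)\mid\theta]$ satisfies both bounds of Theorem 1 with $W$ replaced by $(\pi^2/6+1)\alpha y_{\max}M$. Moreover, for almost every $\theta$, it satisfies both with $W$ replaced by a finite constant that does not depend on $T$.*

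Neither the choice of radius nor the role of the prior can be dropped.

**PROPOSITION 1.** *There are instances satisfying the hypotheses of Theorem 1 for which the following hold.*

1. *With $\sigma_{t-1}(i)$ in place of $\sigma(i)$ in (4), the expected regret is at least $T^{1-o(1)}$. This is true on average over the prior, and also for each $\theta$ in a set of positive prior probability.*
2. *With the radius (4), $\mathbb E[\mathrm{Reg}(T)\mid\theta]$ exceeds both (1) and (2) for some $T$ and some $\theta$ with $D\le\alpha y_{\max}$.*

## References

Anonymous (n.d.) Module design for pilots training with Full Flight Simulator. Manuscript submitted to *Operations Research*.

Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. *Advances in Neural Information Processing Systems*. arXiv:2306.09136.

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016a) Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems*. arXiv:1610.06603.

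Chen W, Wang Y, Yuan Y (2013) Combinatorial multi-armed bandit: General framework and applications. *Proceedings of the 30th International Conference on Machine Learning*, 151–159.

Chen W, Wang Y, Yuan Y, Wang Q (2016b) Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *Journal of Machine Learning Research* 17:1–33. arXiv:1407.8339.

Kveton B, Wen Z, Ashkan A, Szepesvári C (2015) Tight regret bounds for stochastic combinatorial semi-bandits. *International Conference on Artificial Intelligence and Statistics*. arXiv:1410.0949.

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proceedings of the 27th International Conference on Machine Learning*.

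Wang Q, Chen W (2017) Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems*. arXiv:1703.01610.

# Online Appendix

## EC.1. Proof of Theorem 1

Call a round $t>N_0$ *accurate* if $|\theta(i)-\mu_{t-1}(i)|\le c_t(i)$ for every module $i$, and *inaccurate* otherwise.

**LEMMA EC.1.** *A round $t>N_0$ is inaccurate with probability at most $Mt^{-3}$.*

*Proof.* We show by induction that $\theta$ is Gaussian given $\mathcal H_t$ and that

$$T_t(i)\,\sigma_t(i)^2\le\sigma(i)^2.$$

Both claims hold at $t=0$. Given $\mathcal H_{t-1}$, the session $S_t$ is fixed and its scores are jointly Gaussian with $\theta$. Conditioning on coordinates of a Gaussian vector leaves it Gaussian and cannot increase any variance. This proves the first claim, and the second for $i\notin S_t$.

For $i\in S_t$, write $n=T_{t-1}(i)$, $u=\sigma_{t-1}(i)^2$ and $s=\sigma(i)^2$, so that $nu\le s$. The case $u=0$ is immediate. Otherwise, conditioning on the score of $i$ changes the variance from $u$ to $us/(u+s)$, and the other scores cannot increase it. Hence

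$$(n+1)\sigma_t(i)^2\le s\,\frac{nu+u}{s+u}\le s,$$

which completes the induction.

It follows that $c_t(i)\ge\sigma_{t-1}(i)\sqrt{6\ln t}$. Conditionally on $\mathcal H_{t-1}$, apply the standard normal bound $\Pr(|Z|>x)\le e^{-x^2/2}$ with $x=\sqrt{6\ln t}$, and sum over the $M$ modules. ■

**LEMMA EC.2.** *In an accurate round, $\Delta_{S_t}\le2\max_{i\in S_t}c_t(i)$.*

*Proof.* Accuracy means that $\tilde\mu_t\le\theta\le\tilde\mu_t+2c_t$ coordinatewise. A minimum is nondecreasing in its arguments, and it rises by at most $a$ when each argument rises by at most $a$. Together with (3) and the monotonicity of $g$, this gives

$$R_\theta(S_t)-2\max_{i\in S_t}c_t(i)\le R_{\tilde\mu_t}(S_t)\le g(R^*_{\tilde\mu_t})\le g(R_\theta^*).\qquad■$$

*Proof of Theorem 1.*

**(a) Accurate rounds.** Put $L=2\sigma\sqrt{6\ln T}$. Charge each accurate round $t\le T$ with $\Delta_{S_t}>0$ to one module $i\in S_t$ that minimizes $T_{t-1}(i)$. By Lemma EC.2 and (4), the gap of that round is at most $L/\sqrt{T_{t-1}(i)}$.

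The count of module $i$ is at least 1 after initialization and increases after every charge. Thus the $k$th round charged to $i$ has gap at most $L/\sqrt k$. If $i$ is charged $k_i$ times, the accurate rounds contribute at most

$$\sum_i\sum_{k=1}^{k_i}\frac{L}{\sqrt k}\le2L\sum_i\sqrt{k_i}. \tag{$*$}$$

If $k_i>0$, the last round charged to $i$ plays a bad session containing $i$. So $i\in E_B$ and $\Delta_{i,\min}\le L/\sqrt{k_i}$, and $(*)$ is at most

$$\sum_{i\in E_B}\frac{2L^2}{\Delta_{i,\min}}=\sigma^2\sum_{i\in E_B}\frac{48}{\Delta_{i,\min}}\ln T.$$

Also $\sum_i k_i\le T$, so by the Cauchy–Schwarz inequality $(*)$ is at most

$$2L\sqrt{MT}=\sqrt{96}\,\sigma\sqrt{MT\ln T}\le10\sigma\sqrt{MT\ln T}.$$

**(b) The remaining rounds.** Let $F$ be the number of inaccurate rounds when the algorithm runs forever. The initial and inaccurate rounds contribute at most $W=D(N_0+F)$. By the Cauchy–Schwarz inequality and Lemma EC.1,

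$$\mathbb E[W]\le\sqrt{\mathbb E[D^2]}\,\Big(N_0+\sum_{t>N_0}\sqrt{Mt^{-3}}\Big)\le\alpha y_{\max}\big(M+2\sqrt M\big).$$

Here we used $1\le N_0\le M$ and $\sum_{t\ge2}t^{-3/2}\le2$. Finally, $2\sqrt M\le\sqrt2\,M\le\pi^2M/6$ because $M\ge2$. ■

## EC.2. Proof of Corollary 1

*Proof.* The moment hypothesis was used only to bound $\mathbb E[W]$, so both inequalities of Theorem 1 still hold with $W=D(N_0+F)$. Put $f(\theta)=\mathbb E[F\mid\theta]$. Since $D$ is a function of $\theta$, we have $\mathbb E[W\mid\theta]=D(N_0+f(\theta))$. By Lemma EC.1,

$$\mathbb E[f(\theta)]\le M\sum_{t>N_0}t^{-3}\le\frac{M}{2N_0^2}.$$

Hence $f$ is finite almost everywhere. By Markov's inequality, the set $\Theta=\{f\le\pi^2M/6\}$ has probability at least $1-3/(\pi^2N_0^2)$. Taking expectations given $\theta$ in the two inequalities proves both claims. ■

## EC.3. Proof of Proposition 1

*Proof.* Take $M=N_0=2$, $m=1$, $\Lambda=I$, $y_{\max}=100$ and $\alpha=0.99$. Use an exact oracle and the utility convention $g(r)=\max\{r,0.99r+1\}$. After initialization, the algorithm plays the module with the smaller index $\tilde\mu_t(i)$. Since $D\le|\theta(1)-\theta(2)|$, the moment hypothesis holds for both priors below. We may generate in advance an independent standard normal sequence for each module, whose $k$th term is the noise in that module's $k$th observation.

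**(a) The radius in the pseudocode.** Let $\mu_0=(50,50)$ and $\Sigma_0=I$, and fix $\theta\in[46,47]\times[48,49]$. Module 2 has gap at least $48-g(47)=0.47$. Put $n=\lceil2\sqrt{6\ln T}\rceil$.

Suppose a module has $k\ge1$ scores, with sum $50k+z$. Its posterior mean is $50+z/(k+1)$ and its posterior variance is $1/(k+1)$. Up to round $T$, its radius is therefore at most

$$\sqrt{\frac{6\ln T}{k(k+1)}}\le\frac{n}{k+1}.$$

Consider two independent events.

- For every $k\ge1$, the first $k$ noise terms of module 2 sum to less than $k$. This has a fixed probability $p>0$. Indeed, a random walk with $\mathcal N(-1,1)$ steps has a finite supremum almost surely, and its first step can be arbitrarily negative, independently of the later steps.
- The first $n$ noise terms of module 1 all exceed 5. This has probability $q^n$, where $q=\Pr(Z>5)>0$.

On the first event, the index of module 2 is always below 50. On the second, the index of module 1 is above 50 in any round $t\le T$ in which it has exactly $n$ observations, because then $z>n$. When both events occur, module 1 is played at most $n$ times. Hence

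$$\mathbb E[\mathrm{Reg}(T)\mid\theta]\ge0.47\,p\,q^n(T-n)=T^{1-o(1)}.$$

This bound is uniform over a rectangle of positive prior probability, so the prior average is also at least $T^{1-o(1)}$.

**(b) A fixed mean vector.** Let $\mu_0=(90,10)$ and $\Sigma_0=\varepsilon I$ with $0<\varepsilon\le1$. Take $\theta=(10,90)$ and $T=10^8$. Module 2 has gap $D=79.1$, and every radius (4) up to round $T$ is below 11.

After $k$ scores with sum $k\mu_0(i)+z$, the posterior mean of module $i$ is $\mu_0(i)+\varepsilon z/(1+k\varepsilon)$. As $\varepsilon\to0$, with probability tending to 1, all posterior means up to round $T$ stay within 1 of their prior values. On that event, module 2 is played in every round after initialization. For small $\varepsilon$, the conditional expected regret thus exceeds $7\times10^9$, while (1) and (2) are both below $10^7$. ■
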